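\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic,xspace}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\fhat}{\widehat f}
\newcommand{\that}{\widehat\tau}
\newcommand{\calT}{\mathcal T}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\rwc}{r_{\mathrm{wc}}}
\newcommand{\HARP}{\texttt{HARP}\xspace}
\newcommand{\DAPRO}{\texttt{DAPRO}\xspace}
\newcommand{\CU}{\texttt{CLIMB-U}\xspace}
\newcommand{\CW}{\texttt{CLIMB-W}\xspace}

\title{Exact and Instance-Optimal Calibration of Time-to-Event Bounds\\ under a Hard Budget}
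\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower predictive bound (LPB) on the number of turns before a language model fails must be calibrated on conversations that are expensive to run. Feldman and Romano showed how to do this with $N$ prompts and a hard cap of $B$ turns. Their theorem allows miscoverage $\alpha+\Delta$, where $\Delta$ depends on an assumed bound on population moments, and their method needs a minimal budget and a depth fixed in advance. We give two procedures whose miscoverage is at most $\alpha$ with probability $1-\delta$, for every budget and with none of these requirements. We then identify, in finite samples, how far below $\alpha$ the miscoverage of a bound must be for it to be certifiable. We prove a lower bound on this margin at every data distribution and for every adaptive allocation. Given an approximately correct model, our second procedure matches it up to a universal constant, provided the bound covers at least half of the time at each of its lengths. With no model, it attains the minimax margin, of order $\sqrt{\alpha\log(1/\delta)(1/N+c/B)}$, where $c$ is the unknown mean cost of checking the bound itself. The constants do not depend on the maximal conversation length or on the number of candidate bounds.
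\end{abstract}

\section{Introduction}
A safety evaluation of a large language model (LLM) may ask how many turns an attacker needs to obtain a harmful answer. A lower predictive bound (LPB) on this time is built from a pre-trained quantile model by choosing a quantile level on held-out prompts. Each turn of each held-out conversation costs computation. The evaluator must therefore decide which conversations to run, and how far, while still being able to guarantee coverage.

Davidov et al.~\cite{davidov} posed this problem and gave a static allocation. \DAPRO~\cite{dapro} made the allocation depend on the conversation history. Both meet the budget in expectation. Feldman and Romano~\cite{harp} then introduced \HARP, which meets it on every run, and proved that its LPB has miscoverage at most $\alpha+\Delta$ with probability $1-\delta$. This is the strongest hard-budget guarantee for the problem that we know of. A subsequent online method~\cite{probe} also has a hard-cap variant, but its coverage statement requires that every round be funded.

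The theorem for \HARP leaves three questions open. First, $\Delta$ is computed from an envelope on population moments of the sampling weights. The evaluator does not know these moments, and the floor on the sampling probabilities proved in~\cite{harp} is reported there to be too small for an informative correction. Can the target level be guaranteed without an envelope? Second, the depth of the conversations is fixed before any outcome is seen. A large depth wastes turns, and a small one excludes good bounds. Can one pay only for the depth of the bound being certified? Third, no lower bound is given. What can the best allocation achieve?

\subsection{Our contribution}
We address these questions with two procedures that climb through the candidate bounds from short to long. \CU is unweighted and simple to run. \CW uses weights and serves to establish the optimal rate.
\begin{itemize}
\item \textbf{Exact coverage for every budget:} Both procedures obey the hard cap and have $\Delta=0$, with no envelope, reference set, preset depth, or minimal budget. On every run, \CU reaches a candidate for exactly the cost of testing that candidate alone (Theorem~\ref{thm:simple}).
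\item \textbf{An oracle inequality:} \CW reaches any candidate whose miscoverage is below $\alpha$ by an explicit margin. Without a model this margin is minimax optimal. Given a list of models it adapts to the best one, whose error enters through at most its squared Hellinger distance (Theorem~\ref{thm:main}).
\item \textbf{A lower bound at every distribution:} We bound the margin needed by any valid procedure, including one that is tailored to the true distribution and meets the budget only in expectation (Theorem~\ref{thm:lower}). The upper and lower bounds agree up to universal constants under the conditions of Corollary~\ref{cor:optimal}.
\item \textbf{Comparison with \HARP:} Our instance rate is at most $4\Delta$, plus a term of order $1/B$ that accounts for not assuming an envelope (Proposition~\ref{prop:harp}). It can be of order $B^{-1}$ when every configuration of \HARP has $\Delta$ of order at least $B^{-1/2}$ (Section~\ref{sec:examples}).
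\end{itemize}

\section{Background}
\label{sec:background}
\paragraph{Multi-turn evaluation.}
A trajectory is $W=(X,O_1,\dots,O_M)$, with entries in standard Borel spaces. Here $X$ is the prompt and $O_t$ is the record of turn $t$. The record may be the full exchange or a summary, and it includes a binary audit label. The event time $T$ is the first flagged turn, or $\infty$ if there is none, and records after $T$ are blank. Write $\calH_t=\sigma(X,O_1,\dots,O_t)$. The calibration trajectories $W_1,\dots,W_N$ are i.i.d.\ from an arbitrary law $P$.

We are given a finite ordered set $\calT$ and fixed candidate bounds $0\le\fhat_\tau\le M$, nondecreasing in $\tau\in\calT$. The smallest candidate $\tau_0$ has $\fhat_{\tau_0}\equiv0$. With $d_\tau=(\lceil\fhat_\tau\rceil-1)_+$, define
\[
 A(\tau)=\ind{T<\fhat_\tau(X)}=\ind{T\le d_\tau(X)},\qquad b(\tau)=\min\{T,d_\tau(X)\}.
\]
Thus $b(\tau)$ turns determine the loss $A(\tau)$. The miscoverage is $\mu(\tau)=\E A(\tau)$ and the mean cost is $c(\tau)=\E b(\tau)$. All four quantities are nondecreasing in $\tau$. A candidate is \emph{unsafe} if $\mu(\tau)>\alpha$, and its \emph{margin} is $\alpha-\mu(\tau)$. Throughout, $0<\alpha\le1/2$, $0<\delta\le1/10$, $B>0$, and
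\[
 L=\log(1/\delta),\qquad \ell=\lceil\log(15/\delta)\rceil\le3L,\qquad \lambda=\ell/B.
\]

\paragraph{Acquisition and validity.}
A \emph{procedure} sees the $N$ prompts and an independent random seed. It repeatedly chooses a trajectory, using everything seen so far, and pays one unit for its next turn. It may pause a trajectory and return to it. It finally outputs $\that\in\calT$, and it \emph{reaches} $\tau$ if $\that\ge\tau$. Let $C_i$ be the number of turns bought from $W_i$. The procedure obeys the \emph{hard budget} if $\sum_iC_i\le B$ on every run. It is \emph{valid} if
\begin{equation}
 \Prob\{\mu(\that)>\alpha\}\le\delta\qquad\text{under every law }P. \label{eq:valid}
\end{equation}
This is what we mean by exact coverage. Always returning $\tau_0$ is valid, so a valid procedure is judged by the margin it needs in order to reach a candidate.

\paragraph{The guarantee of \HARP.}
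\HARP processes the prompts in groups and requires a budget of more than $M$ turns per group. It retains the candidates up to a preset level. Let $Z_i$ indicate that trajectory $i$ is run until its event or its preset depth. Let $\pi_i$ be the probability of this, given $W_i$ and the earlier groups. \HARP selects $\that$ from the estimates $N^{-1}\sum_iZ_iA_i(\tau)/\pi_i$. Theorem~2 of~\cite{harp} assumes a constant $v_\star$ such that, almost surely at every retained candidate,
\begin{equation}
 \frac1N\sum_{i=1}^N\E\bigl[A_i(\tau)/\pi_i\bigm|\text{groups before that of }i\bigr]\le v_\star. \label{eq:envelope}
\end{equation}
It concludes that $\Prob\{\mu(\that)>\alpha+\Delta\}\le\delta$ for
\begin{equation}
 \Delta=\frac L{3N}+\sqrt{\frac{L^2}{9N^2}+\frac{2(v_\star-\alpha^2)_+L}N}. \label{eq:harp}
\end{equation}
To obtain a prescribed coverage from this theorem, one lowers the nominal level by the correction. Thus $\Delta$ plays the role of the margin.

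\section{Proposed Method and Theory}
Longer bounds are both harder to certify and more expensive to check. Both of our procedures use this ordering, moving to a candidate only after all shorter ones have been accepted.

\subsection{Climbing through the candidates}
Fix a nonempty set $\calN\subseteq\{1,\dots,N\}$ of sample sizes, called checkpoints. Say that $\tau$ \emph{passes at} $n\in\calN$ if
\begin{equation}
 \frac1n\sum_{i\le n}A_i(\tau)\le\alpha-\Delta_n,\qquad
 \Delta_n=\sqrt{\frac{2\alpha(1-\alpha)\log(|\calN|/\delta)}n}. \label{eq:pass}
\end{equation}
Algorithm~\ref{alg:simple} increases the depth after a pass and the sample size after a failure. Every turn it has bought remains useful at all later stages.

\begin{algorithm}[ht]
\caption{\CU}\label{alg:simple}
\begin{algorithmic}[1]
\STATE Set $\that=\tau_0$ and $n=\min\calN$.
\LOOP
\STATE Let $\tau$ be the successor of $\that$. Extend each trajectory $i\le n$ to $b_i(\tau)$ turns.
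\STATE If $\tau$ passes at $n$, set $\that=\tau$. Otherwise replace $n$ by the next checkpoint.
\ENDLOOP
\STATE Return $\that$ as soon as a required candidate, checkpoint, or unit of budget is unavailable.
\end{algorithmic}
\end{algorithm}

\subsection{Designs, anchors, and rounds}
\label{sec:weighted}
\CU ignores the content of the histories, and it pays for a union bound over checkpoints. \CW avoids both losses. It estimates the miscoverage of one candidate, the \emph{anchor}, with a weighted estimator. It then measures the small increments to nearby candidates without weights.

\paragraph{Designs.}
A \emph{design} consists of $\calH_t$-measurable predictions $p_t\in[0,1]$ and $\calH_{t-1}$-measurable weights $h_t$, with $0=h_0<h_1\le\dots\le h_M\le1$. Its \emph{score} at a candidate $u$ and a cap $q>0$ is
\begin{equation}
 F=\min\Bigl\{1,\ \sum_{t=1}^{b(u)}\Bigl[(h_t-h_{t-1})\bigl(A(u)-p_{t-1}\bigr)^2+\frac1{qh_t}\Bigr]\Bigr\}. \label{eq:score}
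\end{equation}
The first summand measures variance and the second measures cost. Since $F=1$ when $b(u)>q$, the first $\min\{b(u),\lfloor q\rfloor\}$ turns determine the score of every design.

To run a design at rate $\theta\in(0,1]$, let $\nu$ be the largest $t\in\{0,\dots,b(u)\}$ with $\sum_{s=1}^t1/h_s\le q$. This is a stopping time. Put $p'_t=p_t$ for $t<\nu$ and $p'_\nu=A(u)\ind{\nu=b(u)}$. Draw an independent uniform $\omega\in[0,1]$ and set $\rho_t=\min\{1,\theta/h_t\}$ and $I_t=\ind{\omega\le\rho_t}$. We buy turn $t\le\nu$ when $I_t=1$ and report
\begin{equation}
 V=p'_0+\sum_{t=1}^{\nu}\frac{I_t}{\rho_t}(p'_t-p'_{t-1}). \label{eq:aht}
\end{equation}
This is the sequential augmented estimator of~\cite{dapro,harp}, stopped at $\nu$.

\paragraph{Rounds.}
\CW takes a list of trajectory laws $\widehat P_1,\dots,\widehat P_K$, called models. The list may be empty, and any model may be wrong. Let $k=\lceil\log(K+1)\rceil$, and let $w_0\in[\alpha,2\alpha)$ be an integer power of two. Let $J$ be the largest integer such that
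\begin{equation}
 2^{-J}w_0\ge50\sqrt{\alpha\ell/N}+800k/N. \label{eq:J}
\end{equation}
Algorithm~\ref{alg:weighted} keeps a width $w$, intended to bound the margin of every candidate above $\that$. The cap $q$ doubles in each round, but $w$ is halved only when a candidate is rejected on statistical grounds. In this way the precision adjusts to the unknown cost. Each step uses fresh prompts and never buys a turn that would exceed its allowance.

\begin{algorithm}[ht]
\caption{\CW}\label{alg:weighted}
\begin{algorithmic}[1]
\STATE Set $\that=\tau_0$ and $w=w_0$.
\FOR{$j=J,J-1,\dots,1$, while $\that<\max\calT$}
\STATE Let $u$ be the successor of $\that$. Set $\ell_j=j\ell$, $x=400/w$, $\theta=w/w_0$, $q=2^{-j}B/(42\ell)$.
\STATE List $K+1$ designs. The default has $p_t=0$ and $h_1=\dots=h_M=\theta/800$. For each model, add a design whose mean score at $(u,q)$ under that model is within $1/(8x)$ of the infimum.
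\STATE \textbf{Select} (allowance $3\ell_jq$). Compute all scores on $(\ell_j+k)x$ prompts and choose the design with the least average. End the round if the allowance does not suffice or this average exceeds $3/x$.
\STATE \textbf{Anchor} (allowance $15\ell_jq$). Average~\eqref{eq:aht} over $\ell_jx/\theta$ prompts to get $\bar V$. End the round if the allowance does not suffice.
\STATE \textbf{Sweep} (allowance $3\ell_jq$). Take $n=\ell_jx$ prompts.
\FOR{$\tau\ge u$ in increasing order}
\STATE Extend these trajectories to $\min\{b_i(\tau),\lfloor q\rfloor\}$ turns. If $\sum_i\min\{b_i(\tau),q\}>3\ell_jq$, end the round (\emph{timeout}). This includes the case in which the allowance does not suffice.
\STATE Set $\widehat\mu(\tau)=\bar V+n^{-1}\sum_i\ind{d_u(X_i)<T_i\le\min(d_\tau(X_i),q)}$.
\STATE If $\widehat\mu(\tau)>\alpha-w/4$, halve $w$ and end the round (\emph{rejection}). Otherwise set $\that=\tau$.
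\ENDFOR
\ENDFOR
\RETURN $\that$.
\end{algorithmic}
\end{algorithm}

\subsection{The margin needed to certify a candidate}
\label{sec:rate}
Fix $P$ and $\tau$. Let $m_t=\E[A(\tau)\mid\calH_t]$, and let $\sigma_t^2=\E[(m_t-m_{t-1})^2\mid\calH_{t-1}]$ be the variance resolved by turn $t$. A turn that resolves nothing may still be worth buying, because it gives access to later turns. To account for this, set $\Phi_M\equiv0$ and, for a price $\gamma\ge0$,
\begin{equation}
 \Phi_{t-1}(\gamma)=\bigl(\sigma_t^2-\gamma+\E[\Phi_t(\gamma)\mid\calH_{t-1}]\bigr)_+. \label{eq:bellman}
\end{equation}
We compute these expectations with regular conditional distributions. By backward induction, each $\Phi_t$ is bounded, continuous, and nonincreasing. The expression in parentheses therefore has a unique root $G_t\ge0$. This is the Gittins index~\cite{gittins} for the rewards $\sigma_t^2$. Let $g_t=\min_{s\le t}G_s$, and define
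\[
 \Gamma(\tau)=\E\sum_{t=1}^M\min\bigl\{g_t,\sqrt{\lambda g_t}\bigr\},\qquad
 \Omega(\tau)=\E\min\{1,\lambda b(\tau)\}\le\frac{\ell c(\tau)}B.
\]
The \emph{instance rate} and the \emph{worst-case rate} are
\begin{equation}
 r_P(\tau)=\sqrt{\frac{\alpha\ell}N}+\Gamma(\tau)+\Omega(\tau),\qquad
 \rwc(\tau)=\sqrt{\frac{\alpha\ell}N}+\sqrt{\frac{\alpha\ell\,c(\tau)}B}. \label{eq:rates}
\end{equation}
The first term of $r_P$ comes from having only $N$ prompts. The second comes from measuring the events that occur under $P$. The third comes from ruling out additional events on the last turn before the bound.

We measure the error of a model by
\[
 \zeta(P,Q)=\sup_E\max\{P(E)-2Q(E),\ Q(E)-2P(E)\}.
\]
It is zero when $1/2\le dP/dQ\le2$. It is always at most $2\int(\sqrt{dP}-\sqrt{dQ})^2$, because $y\le2y'+2(\sqrt y-\sqrt{y'})^2$ for $y,y'\ge0$. Put $\zeta_\star=\min_{1\le i\le K}\zeta(P,\widehat P_i)$, with $\zeta_\star=\infty$ if $K=0$.

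\subsection{Coverage, budget, and optimality guarantees}
We start with the unweighted procedure, whose output can be described on every run.

\begin{theorem}[Exact coverage with no cost for the search]\label{thm:simple}
\CU obeys the hard budget and is valid. On every run and for every $\tau>\tau_0$,
\[
 \that\ge\tau\quad\Longleftrightarrow\quad
 \text{$\tau$ passes at some $n\in\calN$ with }\sum_{i\le n}b_i(\tau)\le B.
\]
\end{theorem}

To compare constants, suppose each prompt is sampled with probability $n/N$. At a candidate with miscoverage $\alpha$, the left side of~\eqref{eq:envelope} is $\alpha N/n$, so~\eqref{eq:harp} is at least $\sqrt{2\alpha(1-\alpha)L/n}$. Theorem~\ref{thm:simple} gives this correction with $L+\log|\calN|$ in place of $L$, at the largest checkpoint that is affordable for the candidate in question. Our main theorem removes the additional logarithm and also makes use of the histories.

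\begin{theorem}[LPB oracle inequality]\label{thm:main}
For every list of models, \CW uses at most $N$ prompts, obeys the hard budget, and is valid. Define
\[
 R(\tau)=\min\bigl\{\rwc(\tau),\ r_P(\tau)+\zeta_\star\bigr\}+k\Bigl(\frac1N+\frac{\Omega(\tau)}\ell\Bigr).
\]
There is a universal constant $\kappa$ such that, for every law $P$ and every candidate with $\mu(\tau)<\alpha-\kappa R(\tau)$,
\[
 \Prob\{\that\ge\tau\ \text{ and }\ \mu(\that)\le\alpha\}\ge1-\delta.
\]
\end{theorem}

With no model, $k=0$ and $R=\rwc$. Choosing among $K$ models adds at most $\lceil\log(K+1)\rceil(1/N+c(\tau)/B)$. The guarantee does not involve the cost of any candidate above $\tau$, and both $\mu$ and $c$ may have arbitrary jumps. Appendix~\ref{app:upper} proves Theorems~\ref{thm:simple} and~\ref{thm:main}.

\begin{theorem}[Lower bound at every law]\label{thm:lower}
Fix a law $P$ and a candidate with $d_\tau\not\equiv0$. Suppose a valid procedure satisfies $\E\sum_iC_i\le B$ and $\Prob\{\that\ge\tau\}\ge1/2$ under $P$. Then
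\[
 \alpha-\mu(\tau)\ge\max\Bigl\{\frac16\sqrt{\frac{\alpha\ell}N},\ \ \frac{\Gamma(\tau)}4,\ \
 \frac1{17}\E\bigl[(1-A(\tau))\min\{1,\lambda b(\tau)\}\bigr]\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Instance optimality]\label{cor:optimal}
Suppose $d_\tau\not\equiv0$ and $\E[A(\tau)\mid d_\tau(X)]\le1/2$ almost surely.
\begin{enumerate}
\item[(a)] If $\alpha-\mu(\tau)<r_P(\tau)/44$, no valid procedure with expected cost at most $B$ reaches $\tau$ with probability $1/2$ or more.
\item[(b)] If $\alpha-\mu(\tau)>3\kappa r_P(\tau)$, $k\le\ell$, and $\zeta_\star\le r_P(\tau)$, then \CW reaches $\tau$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

A single model suffices in (b) if its density is within a factor of two of the truth, or if its Hellinger distance from the truth is at most a small multiple of $(\alpha\ell/N)^{1/4}$. Under these conditions, making the budget hard costs at most a constant factor in the margin.

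\begin{proposition}[Comparison with \HARP]\label{prop:harp}
Consider either mode of \HARP, with any proposal probabilities, and an envelope $v_\star\ge\alpha$ in~\eqref{eq:envelope}. Every retained candidate satisfies $r_P(\tau)\le4\Delta+\Omega(\tau)$.
\end{proposition}

The condition $v_\star\ge\alpha$ is automatic if some retained candidate is unsafe. Under the hypothesis of Corollary~\ref{cor:optimal}, every valid procedure pays a constant fraction of the extra term $\Omega(\tau)$. Appendix~\ref{app:lower} proves the last three results.

\section{Examples}
\label{sec:examples}
The comparisons in this section are analytic; we report no experiments.

\paragraph{Size of the correction.}
Most LPB experiments in~\cite{harp} have $2000$ prompts, $B=20{,}000$, and $\alpha=0.1$. Take $\delta=0.1$ and $\calN=\{125,250,500,1000,2000\}$. For a candidate whose sample mean cost is at most $10$ turns, \CU guarantees coverage with the correction $\Delta_{2000}<0.019$. For a sample mean cost of at most $20$ turns, the correction is at most $\Delta_{1000}<0.027$.

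\paragraph{Three laws with similar costs.}
Let $d_\tau\equiv d\ge1$, $\mu=\mu(\tau)\in[\alpha/2,\alpha]$, and $\ell d/B\le\alpha/4$. Put $v=\mu(1-\mu)\in[\alpha/4,\alpha]$. In each law below, $T=\infty$ with probability $1-\mu$, and the records contain only the audit labels. All three have $\Omega(\tau)$ between $\ell d/(2B)$ and $\ell d/B$.
\begin{center}
\begin{tabular}{llll}\toprule
Law & Event & Nonzero $g_t$ & $\Gamma(\tau)$\\\midrule
Late & $T=d$, independent of $X$ & $g_1=\dots=g_d=v/d$ & $\sqrt{v\ell d/B}$\\
Early & $T=1$, independent of $X$ & $g_1=v$ & $\sqrt{v\ell/B}$\\
Predictable & $T=d$, determined by $X$ & none & $0$\\\bottomrule
\end{tabular}
\end{center}
For the late law,~\eqref{eq:bellman} gives $\Phi_t(\gamma)=(v-(d-t)\gamma)_+$ for $t<d$, so $G_t=v/(d-t+1)$ for $t\le d$. The other two rows are immediate. Under the late law $c(\tau)=d$, and Theorem~\ref{thm:lower} requires a margin of at least $\rwc(\tau)/14$. Hence the model-free rate in Theorem~\ref{thm:main} is minimax optimal.

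\paragraph{A polynomial separation.}
Under the predictable law, each observed event costs $d$ turns. For \HARP this gives $\sum_i\E[A_i\pi_i]=\E\sum_iA_iZ_i\le B/d$. By Cauchy--Schwarz and~\eqref{eq:envelope},
\[
 (N\mu)^2\le\sum_i\E[A_i/\pi_i]\ \sum_i\E[A_i\pi_i]\le Nv_\star B/d.
\]
Fix $\alpha,\delta,d$, take $N=B^2$, and let $B$ grow. Then $v_\star\to\infty$, and eventually $\Delta\ge\sqrt{v_\star L/N}\ge\mu\sqrt{Ld/B}$. This holds for all proposal probabilities, even those computed from the true law. Given one model with $\zeta_\star=0$, \CW needs a margin of only $O(1/B)$.

\paragraph{Some model is necessary.}
No procedure attains $r_P$ at all laws. To see this, let $\mu$ be rational, let $X$ be uniform on $\{1,\dots,n\}$, and let the failing prompts form a uniformly random subset of size $\mu n$. Each subset gives a predictable law. For fixed $N$ and $n\to\infty$, the prompts are distinct with probability tending to one, and their labels are then a sample without replacement. The total variation distance between this mixture and $N$ draws from a late law therefore tends to zero. Suppose a valid hard-budget procedure reaches $\tau$ with probability $1-\delta$ under all these predictable laws. It then does so with probability at least $1/2$ under a late law, so $\alpha-\mu\ge\rwc(\tau)/14$.

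\section{Discussion}
Calibration under a hard budget needs neither a moment envelope nor a preset depth. Under the conditions of Corollary~\ref{cor:optimal}, the attainable margin is $r_P(\tau)$ up to universal constants, for every sample size and budget.

Our proof gives $\kappa=4\times10^9$, and \CW returns the trivial bound at the sample sizes of~\cite{harp}. We also do not bound the computation needed to find its designs. At those sample sizes \CU is the procedure to use. Both procedures require that a conversation can be paused and resumed.

Without the condition on $\E[A(\tau)\mid d_\tau(X)]$, our upper and lower bounds may also differ by a multiple of $\E[A(\tau)\min\{1,\lambda T\}]\le\ell c(\tau)/B$. We do not claim that the dependence on $\zeta_\star$ and $K$ is optimal. We have also not treated the upper predictive bounds of~\cite{harp}. For those, safer candidates are more expensive to check, so our search does not apply.

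\appendix
\section{Additional Related Work}
Calibration of a nested family of bounds under censoring was developed by Gui et al.~\cite{gui}. Calibration by binomial tail bounds, and the reduction of validity to the first unsafe candidate, are standard~\cite{vovk,rcps}. In algorithm configuration, CapsAndRuns~\cite{caps} estimates a runtime quantile by advancing runs in parallel until enough of them finish. Our sweep uses the same idea, with the candidate level as the clock.

For outcomes revealed in a single step, model-guided labelling has been studied for estimation~\cite{zrnic} and for risk control~\cite{xu}. Zhou, Xie, and Liu~\cite{sold} show that outcomes the model considers unlikely force a floor on the labelling probabilities of a betting test, and they prove optimality as the error level tends to zero. This is the closest antecedent of our term $\Omega$. The square-root tradeoff in $\Gamma$ is that of Neyman allocation and of optimal randomized truncation~\cite{rhee}. Armstrong~\cite{armstrong} proves asymptotic efficiency bounds over adaptive experimental designs.

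Lemma~\ref{lem:charge} below is Weber's prevailing-charge argument~\cite{weber}, in a martingale form like that of~\cite{ekk}. We prove the finite-horizon version that we need. The change of measure in Appendix~\ref{app:lower} is the usual one for adaptive sampling~\cite{kaufmann}.

\section{Proofs of the Budget and Coverage Guarantees}
\label{app:upper}
We write $\kl(y,y')$ for the relative entropy between Bernoulli laws with means $y$ and $y'$.

\subsection{The unweighted procedure}
\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The budget holds by construction. Let $n(\tau)$ be the first checkpoint at which $\tau$ passes, or $\infty$ if there is none. A candidate that fails at $n$ forces all larger candidates to fail at $n$, so $n(\tau)$ is nondecreasing. By induction on $\tau$, the algorithm run without a cap accepts $\tau$ exactly when $n(\tau)<\infty$, and it does so at checkpoint $n(\tau)$. Every earlier purchase concerned an index $i\le n(\tau)$ and a depth at most $b_i(\tau)$. The total spent at that moment is therefore exactly $\sum_{i\le n(\tau)}b_i(\tau)$. The capped run agrees with the uncapped run until its budget is exhausted, which proves the equivalence.

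If there is an unsafe candidate, let $\tau^\dagger$ be the first. An unsafe output requires that $\tau^\dagger$ pass at some checkpoint. Passing at $n$ is impossible if $\Delta_n>\alpha$. Otherwise, binomial domination and Chernoff's inequality bound its probability by $\exp\{-n\kl(\alpha-\Delta_n,\alpha)\}$. For $0<y\le\alpha\le1/2$, the second derivative of $\kl(y,\alpha)$ in $y$ is $1/[y(1-y)]\ge1/[\alpha(1-\alpha)]$. Hence $n\kl(\alpha-\Delta_n,\alpha)\ge\log(|\calN|/\delta)$. A union bound over $\calN$ gives~\eqref{eq:valid}.
\end{proof}

\subsection{The index and its design}
Fix $P$ and $\tau$, and use the notation of Section~\ref{sec:rate}.

\begin{lemma}[Prevailing charge]\label{lem:charge}
For every bounded measurable $\phi\ge0$ there is a bounded $(\calH_t)$-martingale $\Xi$, with $\Xi_0=0$, such that
\[
 \sum_{s=1}^t\phi(g_s)(\sigma_s^2-g_s)\le\Xi_t\quad(0\le t\le M),
\]
with equality at $t=M$.
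\end{lemma}
\begin{proof}
Put $\Lambda_0=0$ and $\Lambda_t=\phi(g_t)\Phi_t(g_t)\ge0$ for $t\ge1$, so that $\Lambda_M=0$. We claim that $\Lambda_{t-1}=\phi(g_t)\Phi_{t-1}(g_t)$. This is clear if $t\ge2$ and $g_t=g_{t-1}$. Otherwise $g_t=G_t$, and both sides are zero because $\Phi_{t-1}$ vanishes on $[G_t,\infty)$.

Since $g_t\le G_t$, the positive part in~\eqref{eq:bellman} is inactive at $\gamma=g_t$. As $g_t$ is $\calH_{t-1}$-measurable,
\[
 \Lambda_{t-1}=\phi(g_t)(\sigma_t^2-g_t)+\E[\Lambda_t\mid\calH_{t-1}].
\]
The sum in the lemma therefore equals $\Xi_t-\Lambda_t$, where $\Xi_t=\sum_{s=1}^t(\Lambda_s-\E[\Lambda_s\mid\calH_{s-1}])$.
\end{proof}

Define $h^*_0=0$ and $h^*_t=\min\{1,\sqrt{\lambda/g_t}\}$, with $h_t^*=1$ when $g_t=0$. These weights are predictable and nondecreasing, and they are positive for $t\ge1$. Lemma~\ref{lem:charge} at $t=M$ gives
\begin{equation}
 \E\sum_{t=1}^Mh^*_t\sigma_t^2=\E\sum_{t=1}^Mh_t^*g_t=\Gamma(\tau). \label{eq:gamma}
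\end{equation}
The algorithm anchors below the target $\tau$. The next lemma shows that a nearby anchor is never much harder than the target.

\begin{lemma}[Transfer to a lower anchor]\label{lem:transfer}
Let $u\le\tau$, $0<q\le1/\lambda$, and $0<\eta\le1$. The score at $(u,q)$ of the design $(m_t,\eta h_t^*)$ satisfies
\[
 \E F\le\eta\bigl(\mu(\tau)-\mu(u)\bigr)+\frac{2r_P(\tau)}{\eta\lambda q}.
\]
\end{lemma}
\begin{proof}
Let $D=\sum_{t=1}^M(h^*_t-h^*_{t-1})(A(\tau)-m_{t-1})^2$ and $F^*=\min\{1,D+\sum_{t=1}^{b(\tau)}\lambda/h_t^*\}$. We have $\E[(A(\tau)-m_{t-1})^2\mid\calH_{t-1}]=\E[\sum_{s\ge t}\sigma_s^2\mid\calH_{t-1}]$. Exchanging the sums and using~\eqref{eq:gamma} gives $\E D=\Gamma(\tau)$. Also
\[
 \lambda/h^*_t=\max\{\lambda,\sqrt{\lambda g_t}\}\le\lambda+\min\{g_t,\sqrt{\lambda g_t}\}.
\]
Hence $\E F^*\le2\Gamma(\tau)+\Omega(\tau)\le2r_P(\tau)$.

The variance terms in~\eqref{eq:score} sum to at most $\eta D$ if $A(u)=A(\tau)$, and to at most $\eta$ otherwise. Since $b(u)\le b(\tau)$, the cost terms sum to at most $(\eta\lambda q)^{-1}\sum_{t=1}^{b(\tau)}\lambda/h^*_t$. As $\eta\lambda q\le1$, we obtain $F\le\eta(A(\tau)-A(u))+F^*/(\eta\lambda q)$. Take expectations.
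\end{proof}

\subsection{The anchor estimator}
\begin{lemma}[The score controls bias, variance, and cost]\label{lem:anchor}
For any design and any law, the estimator~\eqref{eq:aht} satisfies
\[
 |\E V-\mu(u)|\le\E F,\qquad\operatorname{Var}V\le\mu(u)+\E F/\theta,\qquad|V-\E V|\le1/\theta.
\]
It buys at most $q$ turns, and at most $\theta q\,\E F$ turns in expectation.
\end{lemma}
\begin{proof}
Write $A'=p'_\nu$ and $I_0=\rho_0=1$. Summation by parts gives
\[
 V-A'=\sum_{t=1}^\nu\Bigl(\frac{I_t}{\rho_t}-\frac{I_{t-1}}{\rho_{t-1}}\Bigr)(A'-p_{t-1}).
\]
Condition on the trajectory. For $s\le t$, the mean of $I_sI_t/(\rho_s\rho_t)$ is $1/\rho_s$. The differences of $I_t/\rho_t$ are therefore centered and uncorrelated, with variances $1/\rho_t-1/\rho_{t-1}\le(h_t-h_{t-1})/\theta$. Thus
\[
 \E[V\mid W]=A',\qquad
 \operatorname{Var}(V\mid W)\le\frac1\theta\sum_{t=1}^\nu(h_t-h_{t-1})(A'-p_{t-1})^2.
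\]
The last sum is at most one. If $\nu=b(u)$, then $A'=A(u)$ and the sum is at most $F$. If $\nu<b(u)$, then $F=1$. In both cases $\operatorname{Var}(V\mid W)\le F/\theta$ and $0\le A(u)-A'\le F$. Together with $\operatorname{Var}A'\le\mu(u)$, this proves the first two bounds.

For the range we argue as in~\cite{harp}. If $n$ turns are bought, then
\[
 V=\frac{p'_n}{\rho_n}-\sum_{t=1}^n\Bigl(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Bigr)p'_{t-1}\in[1-1/\theta,\ 1/\theta],
\]
while $\E V\in[0,1]$. Finally, $\nu\le\sum_{t=1}^\nu1/h_t\le qF\le q$, and the conditional mean number of turns is $\sum_{t=1}^\nu\rho_t\le\theta qF$.
\end{proof}

\subsection{The weighted procedure}
We use Bernstein's inequality in the following form~\cite[Theorem~2.10]{blm}. Let $Y_1,\dots,Y_n$ be i.i.d.\ with mean $y$, variance $s^2$, and $|Y_i-y|\le D$. For $a>0$, with probability at least $1-2e^{-a}$,
\begin{equation}
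 |\bar Y-y|\le\sqrt{2s^2a/n}+Da/(3n). \label{eq:bern}
\end{equation}
If $0\le Y_i\le1$, then $s^2\le y$ and we may take $D=1$. In that case~\eqref{eq:bern} implies
\begin{equation}
 |\bar Y-y|\le y/2+4a/(3n). \label{eq:mult}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Resources.} The allowances of round $j$ sum to $21\ell_jq=j2^{-j}B/2$, and $\sum_{j\ge1}j2^{-j}=2$. This proves the hard budget. All sample sizes are integers, because $w\le w_0\le1$ are powers of two. Put $\underline w=2^{-J}w_0$. In round $j$ we have $w\ge2^j\underline w$, and the round uses at most $400k/w+1200j\ell w_0/w^2$ prompts. By $\sum_{j\ge1}j4^{-j}=4/9$ and~\eqref{eq:J}, the total is at most
\[
 \frac{400k}{\underline w}+\frac49\cdot\frac{2400\,\alpha\ell}{\underline w^2}\le\frac N2+\frac49N<N.
\]

\emph{A good event.} Fix any target $\tau\in\calT$. Let $\tau^\dagger$ be the first unsafe candidate. In a round with width $w$, let $\tau^\circ$ be the largest candidate with $\mu(\tau^\circ)\le\alpha-w/2$. We ignore either one if it does not exist or lies below $u$. Conditionally on the past, each step receives i.i.d.\ trajectories. In each step that is started, we require~\eqref{eq:bern} for the following variables. They are evaluated on the complete trajectories, whether or not the step is finished.
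\begin{itemize}
\item Select: each of the $K+1$ scores, with $a=\ell_j+k$; and $\min\{1,b(u)/q\}$, with $a=\ell_j$.
\item Anchor: $V$, and the number of turns it requires divided by $q$, each with $a=\ell_j$.
\item Sweep: $A(\tau^\dagger)-A(u)$, $A(\tau^\circ)-A(u)$, and $\min\{1,b(\tau)/q\}$, each with $a=\ell_j$.
\end{itemize}
The probability that any requirement fails is at most $14\sum_{j\ge1}e^{-j\ell}=14/(e^\ell-1)\le\delta$. Assume from now on that all of them hold.

By~\eqref{eq:mult}, a design with $\E F\le1/x$ has average score at most $3/x$, and a design with average score at most $3/x$ has $\E F\le9/x$. Suppose the selection succeeds. By Lemma~\ref{lem:anchor} and~\eqref{eq:mult}, the anchor step needs at most $(27/2+4/3)\ell_jq\le15\ell_jq$ turns, so it is completed. By Lemma~\ref{lem:anchor} and~\eqref{eq:bern},
\begin{equation}
 |\bar V-\mu(u)|\le\sqrt{\frac{2\theta\mu(u)}x}+\frac{\sqrt{18}+1/3+9}x. \label{eq:anchorerror}
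\end{equation}

\emph{Validity.} We show that the following invariant holds between rounds:
\begin{equation}
 \mu(\that)\le\alpha,\qquad\text{and}\qquad\mu(\tau')\ge\alpha-w\ \text{ for all }\tau'>\that. \label{eq:invariant}
\end{equation}
It holds initially because $w_0\ge\alpha$. A round that ends before its sweep changes nothing. Consider a sweep that starts with~\eqref{eq:invariant}, and define the nondecreasing function
\[
 \widetilde\mu(\tau')=\bar V+\frac1n\sum_i\bigl(A_i(\tau')-A_i(u)\bigr),\qquad\tau'\ge u.
\]
We always have $\widehat\mu\le\widetilde\mu$. The two differ only through trajectories with $b_i(\tau')>q$. If there is no timeout at $\tau'$, there are at most $3\ell_j$ of these, so $\widehat\mu(\tau')\ge\widetilde\mu(\tau')-3/x$.

Let $\tau'\in\{\tau^\dagger,\tau^\circ\}$ and $z=w+(\mu(\tau')-\alpha)_+$. Since $\theta\alpha\le w$ and $\theta\le1$, we have $\theta\mu(u)\le z$. By~\eqref{eq:invariant}, $\mu(\tau')-\mu(u)\le z$. Also $1/x\le z/400$. Combining~\eqref{eq:anchorerror} with~\eqref{eq:bern} for the increment gives
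\[
 |\widetilde\mu(\tau')-\mu(\tau')|+\frac3x\le2\sqrt{\frac{2z}x}+\frac{17}x<\frac z4.
\]
If the sweep arrives at $\tau^\dagger$ and there is no timeout, then
\[
 \widehat\mu(\tau^\dagger)>\mu(\tau^\dagger)-\tfrac14\bigl(w+\mu(\tau^\dagger)-\alpha\bigr)>\alpha-w/4.
\]
So $\tau^\dagger$ is never accepted, and $\that$ remains safe. For $u\le\tau'\le\tau^\circ$, we have $\widehat\mu(\tau')\le\widetilde\mu(\tau^\circ)\le\alpha-w/4$. Hence a rejected candidate has miscoverage above $\alpha-w/2$. That candidate is the successor of the new $\that$, so halving $w$ preserves~\eqref{eq:invariant}. We have used no assumption on the target or the models. This proves validity.

\emph{Progress.} Now let $R=R(\tau)$, $\kappa=4\times10^9$, and $\mu(\tau)<\alpha-\kappa R$. In particular $R\le\alpha$. Suppose that the output is below $\tau$, so that $u\le\tau$ in every round. We claim that round $j$ halves $w$ whenever it starts with $w>2^{j-1}\kappa R$. Since $1/(\lambda q)=42\cdot2^j$, such a round has
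\begin{equation}
 R\le\frac w\kappa,\qquad\frac R{\lambda q}\le\frac{84w}\kappa. \label{eq:small}
\end{equation}

We first check the allowances. We have $\Omega(\tau)\le r_P(\tau)$. If $\rwc(\tau)$ attains the minimum in $R$, then $\rwc(\tau)\le\alpha$, so $\lambda c(\tau)\le\alpha$ and $\Omega(\tau)\le\lambda c(\tau)\le\rwc(\tau)$. In either case $(1+k/\ell)\Omega(\tau)\le R$. Therefore
\[
 \Bigl(1+\frac k{\ell_j}\Bigr)\E\min\{1,b(\tau)/q\}\le\frac R{\lambda q}\le\frac1x.
\]
By~\eqref{eq:mult} and $b(u)\le b(\tau)$, the selection needs at most $(3/2+4/3)\ell_jq\le3\ell_jq$ turns. In the same way, the sweep has no timeout at or below $\tau$.

We next show that some listed design has $\E F\le1/x=w/400$. If $\rwc(\tau)$ attains the minimum in $R$, then $\alpha\lambda c(\tau)\le R^2$. Using $\mu(u)\le\alpha$, $1/\theta\le2\alpha/w$, and~\eqref{eq:small}, the default design has
\[
 \E F\le\frac{\theta\alpha}{800}+\frac{800c(\tau)}{\theta q}
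 \le\frac w{800}+1600\,\frac Rw\,\frac R{\lambda q}
 \le\frac w{800}+\frac{1600\cdot84\,w}{\kappa^2}\le\frac1x.
\]
Otherwise $r_P(\tau)+\zeta_\star\le R$. Let $\widehat P$ be a model attaining $\zeta_\star$. Every score lies in $[0,1]$, so integrating its tail probabilities gives $\E_PF\le2\E_{\widehat P}F+\zeta_\star$, and likewise with the two laws exchanged. The design listed for $\widehat P$ thus satisfies
\[
 \E_PF\le4\inf_{F'}\E_PF'+3\zeta_\star+\frac1{4x},
\]
where $F'$ ranges over the scores of all designs at $(u,q)$. By~\eqref{eq:invariant}, $\mu(\tau)-\mu(u)\le w$. Lemma~\ref{lem:transfer} with $\eta=1/6400$ and~\eqref{eq:small} now give
\[
 \E_PF\le\frac1{2x}+\frac{(8\cdot6400\cdot84+3)\,w}\kappa\le\frac1x.
\]
So the selection succeeds and the anchor step is completed. The sweep neither accepts $\tau$ nor times out at or below $\tau$. It must end in a rejection, which proves the claim.

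Finally, maximality of $J$ in~\eqref{eq:J} gives $2^{-J}w_0\le1600R\le\kappa R$. By the claim and downward induction, $w\le2^j\kappa R$ at the start of round $j$, and $w\le\kappa R$ at the end. The latter also holds if $J\le0$, when there are no rounds. Since $\tau>\that$, the invariant~\eqref{eq:invariant} yields $\mu(\tau)\ge\alpha-\kappa R$, a contradiction.
\end{proof}

\section{Lower Bounds and the Comparison with \HARP}
\label{app:lower}
\subsection{Adaptively stopped trajectories}
The \emph{transcript} of a procedure consists of its seed, the prompts, and the turns it buys. For a process $(Y_t)$ adapted to $(\calH_t)$, write $Y_{i,t}$ for its value on $W_i$.

\begin{lemma}[Stopping and change of measure]\label{lem:stop}
Consider any procedure.
\begin{enumerate}
\item[(a)] If $(Y_t)$ is a martingale under $P$, then $\E_PY_{i,C_i}=\E_PY_0$ for each $i$.
\item[(b)] If $P\ll Q$, with density $D_t$ on $\calH_t$, then the relative entropy of the transcript under $P$ with respect to the transcript under $Q$ is $\E_P\sum_i\log D_{i,C_i}$.
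\end{enumerate}
\end{lemma}
\begin{proof}
Fix the seed and all trajectories other than $W_i$. The run does not depend on turns of $W_i$ after $t$ unless turn $t+1$ is requested. So $C_i$ is a bounded stopping time for $W_i$, and optional stopping proves (a). For a transcript event $E$ and integers $t_1,\dots,t_N$, the event $E\cap\{C_i=t_i\text{ for all }i\}$ is determined by the seed and the prefixes of lengths $t_i$. By independence, the density on this event is $\prod_iD_{i,t_i}$. The transcript density is therefore $\prod_iD_{i,C_i}$, which proves (b).
\end{proof}

\begin{lemma}[A direction that no allocation measures well]\label{lem:tilt}
The martingale $U_t=\sum_{s=1}^th^*_s(m_s-m_{s-1})$ satisfies $|U_t|\le1$ and $\E[A(\tau)U_M]=\Gamma(\tau)$. Every procedure with $\E\sum_iC_i\le B$ has $\E U_{i,C_i}=0$ and $\sum_i\E U_{i,C_i}^2\le\ell$.
\end{lemma}
\begin{proof}
We can write $U_t=h^*_tm_t-\sum_{s=1}^t(h^*_s-h^*_{s-1})m_{s-1}$, a difference of two numbers in $[0,1]$. Since $A(\tau)=m_M$, orthogonality of martingale increments and~\eqref{eq:gamma} give $\E[A(\tau)U_M]=\Gamma(\tau)$. Apply Lemma~\ref{lem:stop}(a) to $U_t$, to $U_t^2-\sum_{s\le t}(h_s^*)^2\sigma_s^2$, and to the martingale of Lemma~\ref{lem:charge} with $\phi(g)=\min\{1,\lambda/g\}$. This gives $\E U_{i,C_i}=0$ and
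\[
 \E U_{i,C_i}^2=\E\sum_{t=1}^{C_i}(h^*_{i,t})^2\sigma_{i,t}^2
 \le\E\sum_{t=1}^{C_i}(h^*_{i,t})^2g_{i,t}\le\lambda\,\E C_i.
\]
Sum over $i$ and use $\lambda B=\ell$.
\end{proof}

\subsection{Three alternatives}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We suppress $\tau$ in $A,b,d,\mu$, and $\Gamma$. Validity under $P$ gives $\mu\le\alpha$. For another law $Q$, let $\mathcal K(Q)$ be the relative entropy of the transcript under $P$ with respect to that under $Q$. If $\E_QA>\alpha$, validity implies that $\that\ge\tau$ has probability at most $\delta$ under $Q$. Data processing then gives
\[
 \mathcal K(Q)\ge\kl(1/2,\delta)\ge\tfrac12(L-\log4)>\ell/16.
\]
The last step uses $\ell\le L+3.71$ and $L\ge\log10$. Consequently,
\begin{equation}
 \mathcal K(Q)\le\ell/16\quad\Longrightarrow\quad\E_QA\le\alpha. \label{eq:principle}
\end{equation}

\emph{More failing trajectories.} For $a\in(\alpha,1)$, let $Q$ have $\E_QA=a$ and the same conditional laws as $P$ given $A$. If $\mu=0$, use any fixed trajectory with $A=1$; one exists because $d\not\equiv0$. The transcript is a function of the seed and the $N$ complete trajectories, so
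\[
 \ell/16<\mathcal K(Q)\le N\kl(\mu,a)\le\frac{N(a-\mu)^2}{a(1-a)}.
\]
Letting $a\downarrow\alpha$ gives $(\alpha-\mu)^2\ge\alpha\ell/(32N)$, which implies the first bound.

\emph{A tilt along the index.} Let $dQ/dP=1+U_M/4$. Its restriction to $\calH_t$ is $1+U_t/4$. We have $-\log(1+y)\le-y+y^2$ for $|y|\le1/4$. Lemmas~\ref{lem:stop}(b) and~\ref{lem:tilt} therefore give
\[
 \mathcal K(Q)=-\sum_i\E\log(1+U_{i,C_i}/4)\le\ell/16.
\]
Since $\E_QA=\mu+\Gamma/4$, the second bound follows from~\eqref{eq:principle}.

\emph{Events on the last turn.} Put $\xi(X)=\min\{1,\lambda d(X)\}/17$. To draw from $Q$, draw a trajectory from $P$ and toss a coin with success probability $\xi(X)$. If the coin succeeds and $T>d(X)$, replace turn $d(X)$ by a fixed flagged record and make the later records blank. Since $b=d(X)$ when $A=0$,
\[
 \E_QA=\mu+\tfrac1{17}\E\bigl[(1-A)\min\{1,\lambda b\}\bigr].
\]
The two laws agree on prefixes shorter than $d(X)$, and $Q\ge(1-\xi(X))P$ as measures. The density of $P$ with respect to $Q$ on $\calH_t$ therefore satisfies
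\[
 \log D_t\le\ind{t\ge d(X)}\log\frac1{1-\xi(X)}\le\ind{t\ge d(X)}\frac{\lambda d(X)}{16}\le\frac{\lambda t}{16}.
\]
Lemma~\ref{lem:stop}(b) gives $\mathcal K(Q)\le\lambda B/16=\ell/16$. The third bound follows from~\eqref{eq:principle}.
\end{proof}

\subsection{Consequences}
\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Conditioning on $d_\tau(X)$ gives
\[
 \Omega(\tau)\le\E\min\{1,\lambda d_\tau(X)\}\le2\E\bigl[(1-A(\tau))\min\{1,\lambda b(\tau)\}\bigr].
\]
If a procedure as in (a) reached $\tau$ with probability at least $1/2$, Theorem~\ref{thm:lower} would give $r_P(\tau)\le(6+4+34)(\alpha-\mu(\tau))$. This proves (a). In (b), $r_P(\tau)\le\alpha$ implies $\ell/N\le\sqrt{\alpha\ell/N}$. Hence $R(\tau)\le2r_P(\tau)+\ell/N+\Omega(\tau)\le3r_P(\tau)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harp}]
Conditionally on its independent reference set, \HARP is a procedure in the sense of Section~\ref{sec:background}. It spends at most $B$ turns~\cite[Theorem~1]{harp}. Let $Y_i=Z_iA_i(\tau)/\pi_i$. By~\eqref{eq:envelope}, $\sum_i\E Y_i^2\le Nv_\star$. If $Y_i\ne0$, trajectory $i$ was run to its event, after which $m_t$ is constant, so $U_{i,C_i}=U_{i,M}$. The definition of $\pi_i$ then gives $\E[Y_iU_{i,C_i}]=\E[A(\tau)U_M]=\Gamma(\tau)$. By Cauchy--Schwarz and Lemma~\ref{lem:tilt},
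\[
 N\Gamma(\tau)\le\Bigl(\sum_i\E Y_i^2\Bigr)^{1/2}\Bigl(\sum_i\E U_{i,C_i}^2\Bigr)^{1/2}\le\sqrt{Nv_\star\ell}.
\]
Since $v_\star\ge\alpha$ and $\alpha\le1/2$, we have $v_\star-\alpha^2\ge v_\star/2$, and so $\Delta\ge\sqrt{v_\star L/N}$. Using $\ell\le3L$,
\[
 r_P(\tau)-\Omega(\tau)\le2\sqrt{v_\star\ell/N}\le2\sqrt3\,\Delta\le4\Delta.\qedhere
\]
\end{proof}

\end{document}
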